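\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Vol}{Vol}

\title{Sampling under Rough Constraints with Few Projections}
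\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Bhattacharyya sample near an unknown manifold by penalizing the squared distance to a reconstructed set, which may be very irregular. We ask which properties of a compact set $A\subset\R^D$ make the law proportional to $e^{-\kappa d_A^2/2}$ cheap to sample from nearest-point projections. Control of the metric dimension of $A$ is enough. If $A$ is $d$-dimensional in the sense of packing numbers and local Gaussian widths, then $O(\log^2\kappa\,\log(1/\eps))$ projections give total-variation error $\eps$. The constant does not depend on $D$, and we assume no smoothness, reach, connectedness or Poincar\'e inequality. We prove that every algorithm needs $\Omega(\log^2\kappa)$ projections on the same class. If $d$ is only an upper bound on the dimension, the optimal cost becomes $\kappa^{d/4}$ up to logarithms. For arbitrary compact sets it is therefore $\kappa^{D/4}$. The sampler moves in both directions along a ladder of penalty strengths and uses the projection as a denoiser.
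\end{abstract}

\section{Introduction}

A common way to sample near a constraint set $A\subset\R^D$ is to replace the constraint by a penalty. Writing $d_A$ for the distance to $A$, one draws from
\begin{equation}
 \nu_{A,\kappa}(dx)\ \propto\ e^{-\kappa d_A(x)^2/2}\,dx ,
 \label{eq:target}\tag{Penalized Law}
\end{equation}
possibly reweighted by a bounded potential. The approximation is useful when $\kappa$ is large, which is also when sampling is difficult.

Our question comes from \citet{bb2026}. Their set $A$ is a union of local convex hulls of a point cloud, and need not be a manifold. They therefore prove a mixing bound for random-walk Metropolis--Hastings that holds for every compact set. The resulting iteration count is exponential in $\kappa$. They describe it as conservative, and announce conductance bounds under additional conditions. This raises the question of how much geometry is needed in the first place: \emph{for which compact sets can \eqref{eq:target} be sampled with few projections onto $A$, and how few?}

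We show that conditions on dimension alone suffice, and we determine the cost. The table lists the optimal expected number of projections at fixed accuracy, for sets of diameter at most one. The classes are defined in Section~\ref{sec:model}.
\begin{center}
\begin{tabular}{lll}
\hline
Class of sets & Projections & Result\\
\hline
dimension $d<D$ & $\Theta(\log^2\kappa)$, uniformly in $D$ & Theorems~\ref{thm:main} and~\ref{thm:lower}\\
dimension at most $d$ & $\widetilde\Theta(\kappa^{d/4})$, uniformly in $D$ & Theorem~\ref{thm:atmost}\\
all compact sets & $\widetilde\Theta(\kappa^{D/4})$ & Theorem~\ref{thm:atmost}\\
\hline
\end{tabular}
\end{center}
The first class contains manifolds, surfaces with corners and crossings, disconnected sets and Ahlfors regular fractals. It also contains the reconstruction of \citet{bb2026}, for a penalty strength of the order they recommend.

A flat example suggests why $D$ should not matter. Let $A$ be a $d$-dimensional cube of side $\ell$ in $\R^D$. Then
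\[
 \int (2\pi\sigma^2)^{-D/2}e^{-d_A(x)^2/(2\sigma^2)}\,dx
 =\Bigl(1+\frac{\ell}{\sqrt{2\pi}\,\sigma}\Bigr)^d .
\]
This mass counts the cells of size $\sigma$ in $A$, whatever $D$ is. Halving $\sigma$ splits each cell into about $2^d$ cells, so the penalized laws resemble the levels of a tree of depth $O(\log\kappa)$. We construct a Markov chain that behaves like a random walk on such a tree, for a general $A$, without building the tree.

\textbf{Technical Developments}:
\begin{enumerate}
\item For large $D$, the laws at widths $\sigma$ and $\sigma/2$ are almost mutually singular, so ordinary tempering cannot pass between them. We connect them by a Gaussian bridge aimed at the nearest point of $A$. Because that point is nearest, the bridge needs no state-dependent correction, and the reverse move has an explicit acceptance probability (equation~\eqref{eq:edge}). Only the local Gaussian width of $A$ enters the analysis (Lemma~\ref{lem:typical}).
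\item The projection can be discontinuous, and the set of points projecting to a given cell can have any shape. We therefore use no Poincar\'e inequality on cells. We track Gaussian quantiles of a test function instead. Reverse hypercontractivity compares the quantiles at adjacent levels (Lemma~\ref{lem:quantile}), and hypercontractivity controls the function above its quantile (Lemma~\ref{lem:tail}). The losses add across levels and do not multiply. This gives a spectral gap, and hence logarithmic dependence on the accuracy.
\end{enumerate}

\section{Background and Related Literature}

Penalized sampling from convex bodies was studied by \citet{brosse2017}. \citet{vw2026} treat nonconvex bodies, at a cost polynomial in the ambient dimension, a Poincar\'e constant and a volume-growth parameter. For lower-dimensional constraints, \citet{zappa2018} and \citet{lelievre2019} use smooth defining equations, and \citet{divol2022} uses charts fitted to data. Our sets have no charts, and the Poincar\'e constant of $\nu_{A,\kappa}$ can be exponential in $\kappa$.

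General non-log-concave sampling requires exponentially many queries in $D$ \citep{hezhang2025}. Dimension-free guarantees exist for Lipschitz tilts of a Gaussian \citep{hsv2014,tilting2026}. Our target is such a tilt, with Lipschitz constant of order $\sqrt\kappa$ in standardized coordinates. By Theorem~\ref{thm:atmost}, a dimension-free bound in terms of that constant alone must be superpolynomial in $\kappa$. Diffusion samplers adapt to intrinsic dimension \citep{liyan2024}, but they are given the scores of the noised target. These encode the relative masses that our sampler has to discover. We know of no earlier polylogarithmic bound for rough sets.

Several ingredients are borrowed. The ladder is a form of simulated tempering \citep{mp1992}. The bridge is the denoising step of \citet{ho2020}, and the analogy between denoising and projection is developed by \citet{py2024}. Backtracking on a tree with approximate weights is due to \citet{sj1989}; see \citet{hs2010} for a refinement and \citet{rohatgi2025} for recent uses. Our factor $\log^2\kappa$ corresponds to their squared depth. We recall a quadratic lower bound for abstract counting oracles from \citet{gmr2026}. Theorem~\ref{thm:lower} concerns exact Euclidean projections and does not use that result.

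The normalizing constant of $\nu_{A,\kappa}$ is a rescaled Wills functional. \citet{mourtada2023} estimates it by local Gaussian widths and covering numbers, and Lemma~\ref{lem:mass} is a simple estimate of that kind. Lemma~\ref{lem:typical} is the usual peeling bound for least squares. \citet{harpeled2016} build nets from nearest-neighbor queries, with constants exponential in $D$.

\section{Model and notation}\label{sec:model}

Throughout, $A\subset\R^D$ is nonempty and compact, with $\diam A\le1$. Let $Px$ be the lexicographically first nearest point of $A$ to $x$. This map is Borel, and $x-Px$ is almost everywhere the gradient of $d_A^2/2$. An algorithm may evaluate $P$ at arbitrary, adaptively chosen points. Its \emph{cost} is the expected number of evaluations. It is \emph{$\eps$-accurate} if its output law is within $\eps\le1/2$ of $\nu_{A,\kappa}$ in total variation.

We write $G$ for a standard Gaussian vector and $\phi_\sigma$ for the density of $\sigma G$. Put $A(a,R):=A\cap\overline B(a,R)$. The packing number $\pk(E,r)$ is the largest size of a subset of $E$ with pairwise distances at least $r$. Hausdorff distance is $d_H$. Unless stated otherwise, $C$ is an absolute constant whose value may vary.

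Fix known parameters $m\ge d\ge1$, and set
\[
 s:=\kappa^{-1/2},\qquad \rho:=\sqrt m\,s,\qquad \Lambda:=\lceil\log_2(1/\rho)\rceil .
\]
We always assume $\rho\le1/2$. The assumptions concern only scales above $\rho$.

\begin{assumption}[Local width]\label{ass:width}
For all $a\in A$ and $R\ge\rho$,
\[
 \E\sup_{y\in A(a,R)}\langle G,y-a\rangle\le\sqrt m\,R .
\]
\end{assumption}

This is automatic if $A$ lies in a subspace of dimension at most $m$. The usual way to say that $A$ has dimension at most $d$ is the Assouad condition
\begin{equation}
 \pk(A(a,R),r)\le e^m(R/r)^d\qquad(a\in A,\ \rho\le r\le R).
 \label{eq:uniform}
\end{equation}
Our sampler needs only the following consequence of \eqref{eq:uniform}, in which the local bound is averaged over scales.

\begin{assumption}[Growth]\label{ass:growth}
For all $\rho\le r\le1$ and $a\in A$,
\[
 \pk(A,r)\le e^mr^{-d},\qquad
 \frac1{\Lambda+3}\sum_{i=0}^{\Lambda+2}2^{-di}\pk(A(a,2^i\rho),\rho)\le e^m .
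\]
\end{assumption}

\begin{assumption}[The dimension is attained]\label{ass:full}
$\pk(A,\rho)\ge e^{-m}\rho^{-d}$.
\end{assumption}

The last condition is global, so $A$ may also have parts of lower dimension. In the introductory table, ``dimension $d$'' means Assumptions~\ref{ass:width}--\ref{ass:full}, and ``dimension at most $d$'' means Assumption~\ref{ass:width} and \eqref{eq:uniform}.

\paragraph{Reconstructed constraints.}
For a finite set $\cX$, let $\Conv(t,\cX)$ be the union of the convex hulls of those subsets of $\cX$ that fit in a ball of radius $t$ \citep{divol2021}. This set can have interior. It nevertheless inherits our assumptions from the set that was sampled.

\begin{proposition}[Inheritance]\label{prop:inherit}
Let $M$ be compact with $\diam M\le1$, and let $m_0\ge d$. Suppose that $\pk(M(a,R),r)\le e^{m_0}(R/r)^d$ for all $a\in M$ and $0<r\le R$. Let $m\ge Cm_0$. Let $A=M$, or let $A=\Conv(t,\cX)$ with $\cX\subset M$, $d_H(\cX,M)\le\rho$ and $t\le\rho/8$. Then Assumption~\ref{ass:width} and \eqref{eq:uniform} hold. If $\pk(M,3\rho)\ge e^{-m_0}(3\rho)^{-d}$, then Assumption~\ref{ass:full} holds as well.
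\end{proposition}

\section{Algorithm and Main Results}

A \emph{ladder} consists of a finite nonempty set $S\subset A$ and an integer $J\ge0$. Its scales are
\[
 s_j:=2^{J-j}s,\qquad \rho_j:=\sqrt m\,s_j,\qquad 0\le j\le J+1 .
\]
The main case is $S=\{P0\}$ and $J=\Lambda$, where nothing about the location of $A$ is known beforehand. We call a ladder \emph{admissible} if $d_H(S,A)\le\rho_0$ and, for $0\le j\le J$ and $a\in A$,
\begin{equation}
 \pk(A,\rho_j)\le e^m|S|2^{dj},\qquad
 \sum_{i=0}^{J+2}2^{-di}\pk(A(a,2^i\rho),\rho)\le e^m(J+3).
 \label{eq:admissible}
\end{equation}
Under Assumption~\ref{ass:growth}, the ladder $(\{P0\},\Lambda)$ is admissible. Under \eqref{eq:uniform}, so is every ladder with $d_H(S,A)\le\rho_0$.

The states of the chain are a root $\ast$ and the pairs $(j,x)$ with $0\le j\le J+1$ and $x\in\R^D$. Let $F$ consist of the root and level $J$.

\begin{algorithm}[!ht]
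\caption{Projection tempering}\label{alg:main}
\begin{algorithmic}[1]
\Require Ladder $(S,J)$, dimension $d$, penalty strength $\kappa$, number of returns $n$
\Repeat
 \State Start at $\ast$ and apply \textsc{Step} until $n$ steps have ended in $F$
\Until{the current state is $(J,x)$ for some $x$}
\State \Return $x$
\Statex
\Procedure{Step}{}
 \State Draw a fresh $G$. Choose \emph{hold}, \emph{cool} or \emph{heat} with probabilities $\frac12,\frac14,\frac14$
 \State \emph{Cool at $\ast$:} draw $v\in S$ uniformly and set $x=v+s_0G$;
 \Statex \hspace{4em} move to $(0,x)$ if $|x-v|=d_S(x)$
 \State \emph{Cool at $(j,x)$, $j\le J$:} with probability $2^{-d}$,
 \Statex \hspace{4em} move to $\bigl(j+1,\ \frac14x+\frac34Px+\frac{\sqrt3}4s_jG\bigr)$
 \State \emph{Heat at $(j+1,x')$, $j\ge0$:} set $x=x'+\frac{\sqrt3}2s_jG$;
 \Statex \hspace{4em} move to $(j,x)$ with probability $\exp\{-(|x'-Px|^2-d_A(x')^2)/(2s_{j+1}^2)\}$
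 \State \emph{Heat at $(0,x)$:} move to $\ast$ with probability $\exp\{-(d_S(x)^2-d_A(x)^2)/(2s_0^2)\}$
 \State In all other cases keep the current state
\EndProcedure
\end{algorithmic}
\end{algorithm}

Each step uses at most one new projection and $O(D|S|)$ arithmetic operations.

\paragraph{Detailed balance.}
Put $p_j(x):=\phi_{s_j}(x-Px)$ and $Z_j:=\int p_j$, so that $\nu_{A,\kappa}=p_J/Z_J$. Define a finite measure on states by
\[
 \Pi(\ast):=|S|,\qquad \Pi(j,dx):=2^{-dj}p_j(x)\,dx .
\]
Completing the square gives
\begin{equation}
 e_j(x,x'):=p_j(x)\,\phi_{\sqrt3s_j/4}\bigl(x'-\tfrac14x-\tfrac34Px\bigr)
 =\phi_{\sqrt3s_j/2}(x-x')\,\phi_{s_{j+1}}(x'-Px).
 \label{eq:edge}
\end{equation}
The heating move is accepted with probability $\phi_{s_{j+1}}(x'-Px)/p_{j+1}(x')\le1$. Hence the flow between $(j,x)$ and $(j+1,x')$ is $\frac142^{-d(j+1)}e_j(x,x')$ in both directions. Similarly, the flow between $\ast$ and $(0,x)$ is $\frac14e_\ast(x)$, where $e_\ast(x):=\max_{v\in S}\phi_{s_0}(x-v)$. The chain is thus reversible for $\Pi$. Writing $f_j=f(j,\cdot)$, its Dirichlet form is
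\begin{gather*}
 \cE(f)=\frac14\Bigl(\cE_\ast+\sum_{j=0}^J2^{-d(j+1)}\cE_j\Bigr),\\
 \cE_\ast:=\int(f_0-f(\ast))^2e_\ast,\qquad
 \cE_j:=\iint(f_j(x)-f_{j+1}(x'))^2e_j(x,x')\,dx\,dx'.
\end{gather*}

\begin{theorem}[Sampling near a rough set]\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Suppose that Assumption~\ref{ass:width} holds and that $(S,J)$ is admissible. With $n=\lceil e^{C_0m}(J+1)\log(1/\eps)\rceil$, Algorithm~\ref{alg:main} is $\eps$-accurate and has cost at most
\begin{equation}
 e^{Cm}(J+1)^2\,\frac{|S|\,2^{dJ}}{\pk(A,\rho)}\,\log\frac1\eps .
 \label{eq:cost}
\end{equation}
In particular, under Assumptions~\ref{ass:width}--\ref{ass:full} and for every $D$, the ladder $(\{P0\},\Lambda)$ has cost at most
\[
 e^{Cm}\,\log^2\kappa\,\log(1/\eps).
\]
\end{theorem}

The argument has three parts. All proofs are in the appendix.
\begin{enumerate}
\item \textbf{Masses of the levels.} Up to a factor $e^{Cm}$, $Z_j$ is the packing number of $A$ at scale $\rho_j$ (Section~\ref{sec:mass}).
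\item \textbf{A Hardy inequality.} The values of a function on level $J$ are controlled by its value at the root and its Dirichlet form (Section~\ref{sec:hardy}).
\item \textbf{Returns to $F$.} It follows that the chain observed on $F$ has spectral gap at least $e^{-Cm}/(J+1)$. Each return takes at most $e^{Cm}(J+1)$ steps on average.
\end{enumerate}

We next apply the theorem in the model of \citet{bb2026}. There $M$ is a compact connected $d$-dimensional $C^2$ submanifold without boundary, with reach at least $\tau_0$. After rescaling, it lies in a known ball of radius $1/2$. Fix $0<r_0<\tau_0/2$, and let $K$ be the concentric ball of radius $1/2+3r_0$. The potential $g$ is $C^2$ near $K$, and the goal is to sample $\pi_M\propto e^{-g}\Vol_M$. The reconstruction is $\widehat M_N=\Conv(t_\lambda,\cX_N)$, where $\cX_N$ is an i.i.d.\ uniform sample of size $N$ and $t_\lambda$ is Divol's data-driven radius.

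\begin{corollary}[Cost in terms of $N$]\label{cor:N}
Let $h_N=(\log N/N)^{1/d}$ and $\kappa=c\,h_N^{-2}$, where $c>0$ is small enough for the fixed model. For large $N$, the following holds with probability $1-\widetilde O(N^{-2})$ over the sample. Algorithm~\ref{alg:main} with $S=\{P0\}$, followed by rejection for $g$, produces a law at $W_2$ distance $O(h_N)$ from $\pi_M$. It uses at most $C'\log^3N$ projections onto $\widehat M_N$ in expectation, where $C'$ depends only on $d$, $\tau_0$, $\Vol_M(M)$ and $\osc_K(g)$.
\end{corollary}

This is the accuracy obtained by \citet{bb2026}, whose sufficient iteration count is $\exp\{\Theta(h_N^{-2})\}$. If the cloud itself is available, a maximal $\rho$-separated subset of it gives a ladder with $J=1$, and \eqref{eq:cost} removes two of the logarithms.

\subsection{Localization and the masses of the levels}\label{sec:mass}

Assumption~\ref{ass:width} is in force for the rest of this section. The point $a+\sigma G$ is at distance about $\sigma\sqrt D$ from $a$, but its projection is much closer.

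\begin{lemma}[Localization]\label{lem:typical}
Let $a\in A$, $\sigma\ge s$ and $u\ge m$. With probability at least $1-e^{-u}$,
\begin{equation}
 \sigma|\langle G,y-a\rangle|\le\tfrac1{16}|y-a|^2+Cu\sigma^2\qquad\text{for all }y\in A .
 \label{eq:typical}
\end{equation}
On this event, $|P(a+\sigma G)-a|\le C\sqrt u\,\sigma$.
\end{lemma}

We call $G$ \emph{$(a,\sigma,u)$-typical} when \eqref{eq:typical} holds. For $0\le j\le J$, fix a $\rho_j$-separated set $\cN_j\subset A$ of maximum size. Every point of $A$ is within $\rho_j$ of $\cN_j$. We can therefore partition $\R^D$ into Borel sets $V_{j,v}$, $v\in\cN_j$, with $|Px-v|\le\rho_j$ on $V_{j,v}$. These objects appear only in the analysis.

\begin{lemma}[Masses]\label{lem:mass}
For $0\le j\le J$, $a\in A$ and $\lambda\ge1$,
\begin{equation}
 |\cN_j\cap A(a,\lambda\rho_j)|\le e^{C\lambda^2m}.
 \label{eq:overlap}
\end{equation}
Both $p_j$ and $p_{j+1}$ give mass at most $e^{4m}$ to each $V_{j,v}$. Moreover, $Z_j\ge e^{-Cm}|\cN_j|$.
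\end{lemma}

\subsection{A Hardy inequality along the ladder}\label{sec:hardy}

Let $\gamma_{j,v}$ be the law of $v+s_jG$. For a bounded measurable $f\ge0$ and $0<\delta<1/2$, choose quantiles $q_{j,v}\ge0$ such that
\[
 \gamma_{j,v}(f_j>q_{j,v})\le\delta\le\gamma_{j,v}(f_j\ge q_{j,v}).
\]
The next lemma is the reason for including the extra level $J+1$.

\begin{lemma}[Quantiles control the last level]\label{lem:tail}
There is an absolute constant $C_1\ge1$ such that, for $\delta=e^{-C_1m}$,
\[
 \int f_J^2p_J\le8e^{4m}\sum_{v\in\cN_J}q_{J,v}^2+50\,\cE_J .
\]
\end{lemma}

\begin{lemma}[Propagation of quantiles]\label{lem:quantile}
For this $\delta$, an admissible ladder and $f(\ast)=0$,
\[
 2^{-dJ}\sum_{v\in\cN_J}q_{J,v}^2\le e^{Cm}(J+1)\,\cE(f).
\]
\end{lemma}

Taking absolute values does not increase $\cE$. Applying both lemmas to $|f-f(\ast)|$ therefore gives, for every bounded measurable $f$,
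\begin{equation}
 \int_F(f-f(\ast))^2\,d\Pi\le e^{Cm}(J+1)\,\cE(f).
 \label{eq:hardy}
\end{equation}

\section{Sharpness of the Projection Counts}

One might hope to descend the ladder only once, with $O(\log\kappa)$ projections. No algorithm can do so. A relative change of order $1/\log\kappa$ in the branching rate changes the final mass by a constant factor, and detecting it takes order $\log^2\kappa$ observations.

\begin{theorem}[The squared logarithm is necessary]\label{thm:lower}
For each integer $d\ge1$ there are $m,c,\kappa_1>0$, depending only on $d$, such that the following hold for $D\ge d+1$ and $\kappa\ge\kappa_1$.
\begin{enumerate}
\item[(a)] An algorithm that is $1/10$-accurate on all sets satisfying Assumptions~\ref{ass:width}--\ref{ass:full} has cost at least $c\log^2\kappa$ on one of them.
\item[(b)] If the sets must also satisfy \eqref{eq:uniform}, the same holds with $c(\log\kappa/\log\log\kappa)^2$.
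\end{enumerate}
\end{theorem}

Without Assumption~\ref{ass:full}, most of the mass can hide in one small piece of $A$. The cost then becomes polynomial. Up to logarithms, it is the square root of the number $\kappa^{d/2}$ of cells in a $d$-dimensional set.

\begin{theorem}[Dimension at most $d$]\label{thm:atmost}
Under Assumption~\ref{ass:width} and \eqref{eq:uniform}, there is an $\eps$-accurate algorithm of cost at most
\[
 e^{Cm}\kappa^{d/4}\log^2\kappa\,\log(1/\eps).
\]
Conversely, let $d\le D$ be an integer. An algorithm that is $1/10$-accurate on all compact subsets of $\R^d\times\{0\}$ of diameter at most one has cost at least $c\kappa^{d/4}$ on one of them, for $\kappa\ge\kappa_1$. Here $c,\kappa_1>0$ depend only on $d$.
\end{theorem}

Every subset of $\R^d$ satisfies Assumption~\ref{ass:width} and \eqref{eq:uniform} when $m\ge2d$, by volume comparison. The two bounds therefore match up to logarithms, and the case $d=D$ covers all compact sets. The lower bound also shows that $e^{Cm}$ in Theorem~\ref{thm:main} cannot be replaced by $e^{o(m)}$. Indeed, for $m=\frac d2\log\kappa$ Assumption~\ref{ass:full} is automatic, and $\kappa^{d/4}=e^{m/2}$.

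\section{Example: Constraints with corners and several components}

\begin{proposition}\label{prop:example}
Let $A$ have diameter at most one and be a union of $k$ images of $[0,1]^d$ under $\beta$-bi-Lipschitz maps into $\R^D$. The pieces may cross or be disjoint. For $\kappa\ge C(\log k+d\log(5\beta^2))$, Algorithm~\ref{alg:main} is $\eps$-accurate at cost at most
\[
 \bigl(k(5\beta^2)^d\bigr)^{C}\log^2\kappa\,\log(1/\eps).
\]
In contrast, let $A$ consist of a $d$-cube and a translate of it in a normal direction. Gaussian random-walk Metropolis--Hastings for $\nu_{A,\kappa}$ then has spectral gap $O(\kappa^{-(D-d)/2})$ as $\kappa\to\infty$, uniformly in the proposal scale.
\end{proposition}

For two parallel squares in $\R^{100}$, the relaxation time of the best-tuned random walk is thus at least of order $\kappa^{49}$. The bound for Algorithm~\ref{alg:main} is the same there as in $\R^3$.

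\section{Conclusion}

Low metric dimension is enough to make the distance-penalized law easy to sample, and the optimal number of projections is of order $\log^2\kappa$. We count projections and not the work inside each one. The algorithm also projects points far from $A$, which a capped penalty alone would not allow. Our results concern cost and leave the statistical accuracy of the penalty method unchanged.

Two questions remain. Under the uniform condition \eqref{eq:uniform}, our bounds differ by a factor $(\log\log\kappa)^2$. We also do not know whether the factor $\log(1/\eps)$ can be removed, uniformly in $D$, by an exact sampler.

\appendix
\section{Appendix}

We use four standard Gaussian facts. For the first two, see \citet{blm2013}. Let $T\subset\overline B(0,R)$ and $X=\sup_{t\in T}\langle G,t\rangle$.
\begin{enumerate}
\item[(G1)] \emph{Concentration.} $\E e^{\lambda(X-\E X)}\le e^{\lambda^2R^2/2}$. Hence $\Pp(X>\E X+Rt)\le e^{-t^2/2}$ for $t\ge0$.
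\item[(G2)] \emph{Sudakov and Dudley.} $r\sqrt{\log\pk(T,r)}\le C\,\E X$, and $\E X\le C\int_0^\infty\sqrt{\log\pk(T,r)}\,dr$.
\item[(G3)] \emph{Shifts.} By Cauchy--Schwarz, $\Pp(v+\sigma G\in E)\ge e^{-|v-v'|^2/\sigma^2}\,\Pp(v'+\sigma G\in E)^2$.
\item[(G4)] \emph{Hypercontractivity and its reverse} \citep{nelson1973,borell1982}. Let $G,G'$ be jointly Gaussian and standard, with cross-covariance $\frac12I_D$. For $U,U'\ge0$, with Gaussian norms,
\[
 \|U\|_{1/2}\|U'\|_{1/2}\le\E[U(G)U'(G')]\le\|U\|_{5/4}\|U'\|_2 .
\]
In particular, $\Pp(G\in E,G'\in E')\ge\Pp(G\in E)^2\Pp(G'\in E')^2$. If $\Pp(U(G)\ne0)\le\delta$, H\"older's inequality bounds the right side by $\delta^{3/10}\|U\|_2\|U'\|_2$.
\end{enumerate}
For $v\in A$, put
\[
 \Gamma_{j,v}(x,x'):=\phi_{\sqrt3s_j/2}(x-x')\,\phi_{s_{j+1}}(x'-v).
\]
This is the density of $(v+s_jG,\ v+s_{j+1}G')$, with $G,G'$ as in (G4). By \eqref{eq:edge},
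\begin{equation}
 \frac{e_j(x,x')}{\Gamma_{j,v}(x,x')}=\frac{\phi_{s_{j+1}}(x'-Px)}{\phi_{s_{j+1}}(x'-v)} .
 \label{eq:ratio}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:inherit}}

\begin{proof}
If $A=M$, put $t=0$. In both cases, each $y\in A$ is a convex combination of points of $M$ within $2t$ of $y$. Fix $a\in A$, $R\ge\rho$, and $a'\in M$ within $2t$ of $a$. Since $4t\le\rho/2$, the set $A(a,R)$ lies in the convex hull of $M(a',2R)$. Gaussian width is unchanged by translations and convex hulls. By (G2), the width of $A(a,R)$ is at most
\[
 C\int_0^{4R}\sqrt{m_0+d\log(4R/r)}\,dr\le C\sqrt{m_0}\,R .
\]
Let $\rho\le r\le R$. Moving each point by at most $2t$ turns an $r$-separated subset of $A(a,R)$ into an $r/2$-separated subset of $M(a',2R)$. Thus $\pk(A(a,R),r)\le e^{m_0}4^d(R/r)^d$. Finally, every point of $M$ is within $\rho$ of $A$, so $\pk(A,\rho)\ge\pk(M,3\rho)$.
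\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $b:=2^{-dJ}Z_J/|S|$. Lemma~\ref{lem:mass} and \eqref{eq:admissible} give
\begin{equation}
 e^{-Cm}\frac{\pk(A,\rho)}{|S|2^{dJ}}\le b\le e^{5m},\qquad
 \frac{\|\Pi\|}{|S|}\le e^{Cm}(J+1),
 \label{eq:masses}
\end{equation}
where $\|\Pi\|$ is the total mass.

\emph{Spectral gap.} Let $\mathsf K$ be the kernel of \textsc{Step}, and let $\mathsf K_F$ be its first-return kernel on $F$. Since $\Pi$ is finite, returns occur almost surely from $\Pi$-almost every point of $F$, including the atom $\ast$. Reversing paths shows that $\mathsf K_F$ is reversible for $\Pi|_F$. It holds with probability at least $1/2$, so its spectrum is nonnegative.

For bounded $f$ on $F$, let $\tilde f(z)$ be the expected value of $f$ at the first entrance to $F$ from $z$. Time zero counts as an entrance, and paths that never enter contribute zero. Then $\mathsf K\tilde f=\tilde f$ off $F$, and $\mathsf K\tilde f=\mathsf K_Ff$ on $F$. Consequently,
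\[
 \int_Ff\,(I-\mathsf K_F)f\,d\Pi=\int\tilde f\,(I-\mathsf K)\tilde f\,d\Pi=\cE(\tilde f).
\]
By \eqref{eq:hardy} applied to $\tilde f$, the gap $\omega$ of $\mathsf K_F$ is at least $e^{-Cm}/(J+1)$.

\emph{Accuracy.} Let $\overline\Pi$ be $\Pi|_F$ normalized to a probability. It gives level $J$ the mass $p=b/(1+b)$, and its conditional law there is $\nu_{A,\kappa}$. Let $\psi_i$ be the $\overline\Pi$-density of the state after $i$ returns, starting from $\ast$. Then $\|\psi_0-1\|_2^2=b$, so
\[
 \int_{\text{level }J}|\psi_n-1|\,d\overline\Pi\le\sqrt{pb}\,e^{-n\omega}
 =p\sqrt{1+b}\,e^{-n\omega}\le p\eps
\]
if $C_0$ is large. A round therefore succeeds with probability at least $p/2$. Conditionally on success, its output is within $\eps$ of $\nu_{A,\kappa}$ in total variation. Rounds are independent and identically distributed, so this conditional law is the output law.

\emph{Cost.} Initially the law of the state is dominated by the invariant measure $\Pi|_F/|S|$. This persists after each return. Kac's inequality for the return time $T_F$ states that $\int_F\E_zT_F\,\Pi(dz)\le\|\Pi\|$. Hence a round takes at most $n\|\Pi\|/|S|$ steps in expectation. By Wald's identity, the total is at most $2n\|\Pi\|/(p|S|)$, and \eqref{eq:masses} gives \eqref{eq:cost}.

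For the last assertion, use $2^\Lambda\le2/\rho$, Assumption~\ref{ass:full} and $\Lambda+1\le C\log\kappa$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:N}}

\begin{proof}
Write $A=\widehat M_N$. Let $\widehat\nu$ be the capped penalized law on $K$ of \citet{bb2026}. On the set $\{d_A<r_0\}\subset K$, its density is proportional to $e^{-g-\kappa d_A^2/2}$. We use the following results of theirs, whose constants depend on the fixed model. By their Proposition~1 and its proof, with probability $1-\widetilde O(N^{-2})$,
\[
 t_\lambda=O(h_N),\qquad d_H(\cX_N,M)=O(h_N),\qquad d_H(A,M)=O(h_N^2).
\]
On this event, their Theorem~2 and the proof of their Proposition~2 give
\[
 W_2(\widehat\nu,\pi_M)=O(h_N),\qquad
 \widehat\nu(d_M\ge r_0/2)=O\bigl(\kappa^{(D-d)/2}e^{-\kappa r_0^2/32}\bigr).
\]

For $a\in M$ and $r\le\tau_0/4$, the volume of $M(a,r)$ is comparable to $r^d$, with constants depending only on $d$ \citep[see][]{al2019}. Volume comparison now gives both packing hypotheses of Proposition~\ref{prop:inherit} for large $N$, with $m_0$ depending only on $d$, $\tau_0$ and $\Vol_M(M)$. For small $c$ we also have $t_\lambda\le\rho/8$ and $d_H(\cX_N,M)\le\rho$. Theorem~\ref{thm:main} therefore applies.

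Run it with $\eps=1/\kappa$. Accept the output $x$ with probability $e^{\inf_Kg-g(x)}$ if $d_A(x)<r_0$, reject it otherwise, and repeat until acceptance. To bound the number of repetitions, integrate \eqref{eq:edge} and use $\phi_{s_{j+1}}(x'-Px)\le p_{j+1}(x')$. This gives $Z_{J-1}\le Z_J$, that is,
\[
 \int e^{3\kappa d_A^2/8}\,d\nu_{A,\kappa}\le2^D .
\]
Thus $\nu_{A,\kappa}(d_A\ge r_0)\to0$, and for large $N$ the acceptance probability is at least $e^{-\osc_K(g)}/2$. This proves the bound on the cost.

The accepted law is within $O(1/\kappa)$ in total variation of $\widehat\nu(\,\cdot\mid d_A<r_0)$. It is therefore within $O(1/\kappa)$ of $\widehat\nu$, because $\{d_M<r_0/2\}\subset\{d_A<r_0\}$. Both laws are supported in $K$, so a maximal coupling bounds their $W_2$ distance by $O(\kappa^{-1/2})=O(h_N)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:typical}}

\begin{proof}
Put $R_i=i\sqrt u\,\sigma$, so that $R_i\ge\rho$ for $i\ge1$. Apply Assumption~\ref{ass:width} and (G1) to $G$ and $-G$. Except with probability $2e^{-2iu}$,
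\[
 \sigma\sup_{y\in A(a,R_i)}|\langle G,y-a\rangle|\le\sigma R_i(\sqrt m+2\sqrt{iu})\le3i^{3/2}u\sigma^2 .
\]
Since $u\ge1$, these probabilities sum to at most $e^{-u}$. For $R_{i-1}\le|y-a|\le R_i$, inequality \eqref{eq:typical} follows from $3i^{3/2}\le(i-1)^2/16+C$. Finally, $y=P(a+\sigma G)$ satisfies $|y-a|^2\le2\sigma\langle G,y-a\rangle$. Combining this with \eqref{eq:typical} gives $|y-a|^2\le Cu\sigma^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mass}}

\begin{proof}
Assumption~\ref{ass:width} and Sudakov's inequality give \eqref{eq:overlap}. For $\sigma\in\{s_j,s_j/2\}$, the substitution $x=v+\sigma G$ and (G1) give
\[
 \int_{V_{j,v}}\phi_\sigma(x-Px)\,dx
 \le\E\exp\Bigl\{\sigma^{-1}\sup_{y\in A(v,\rho_j)}\langle G,y-v\rangle\Bigr\}
 \le\exp\Bigl\{\frac{\sqrt m\rho_j}\sigma+\frac{\rho_j^2}{2\sigma^2}\Bigr\}\le e^{4m}.
\]
For the lower bound, note that $p_j\ge\phi_{s_j}(\cdot-v)$. By Lemma~\ref{lem:typical}, each set $\{x:|Px-v|\le C\rho_j\}$, $v\in\cN_j$, has $p_j$-mass at least $1/2$. By \eqref{eq:overlap}, no point lies in more than $e^{Cm}$ of these sets.
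\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
Write $V_v=V_{J,v}$. The first marginal of $e_J$ is $p_J$. By \eqref{eq:edge}, its second marginal is
\[
 h(x')=\E\,\phi_{s/2}\bigl(x'-P(x'+\tfrac{\sqrt3}2sG_2)\bigr),
\]
where $G_2$ is standard Gaussian.

\paragraph{Part I. Regular moves.}
Let $x\in V_v$ and $a=Px$. Call $(x,x')$ \emph{regular} if
\begin{equation}
 |Px'-v|\le C\rho,\qquad
 \phi_{s/2}(x'-a)\le e^{Cm}h(x'),\qquad
 \frac{\phi_{s/2}(x'-a)}{\phi_{s/2}(x'-v)}\le e^{Cm}\frac{p_J(x)}{\phi_s(x-v)} .
 \label{eq:regular}
\end{equation}
We claim that, for a suitable $C$ and \emph{every} $x$, the cooling proposal is regular with probability at least $1/2$.

Write the proposal as $x'=z+\frac{\sqrt3}4sG_1$, where $z=\frac14x+\frac34a$. For $y\in A$,
\begin{equation}
 \Delta(y):=|z-y|^2-|z-a|^2
 =\tfrac14\bigl(|x-y|^2-|x-a|^2\bigr)+\tfrac34|y-a|^2\ge\tfrac34|y-a|^2,
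 \label{eq:margin}
\end{equation}
and
\begin{equation}
 |x'-y|^2-|x'-a|^2=\Delta(y)-\tfrac{\sqrt3}2s\langle G_1,y-a\rangle .
 \label{eq:shift}
\end{equation}
Suppose that $G_1$ is $(a,s,m)$-typical, which has probability at least $1/2$. Let $G_2$ be any $(a,s,m)$-typical vector, and put $y=P(x'+\frac{\sqrt3}2sG_2)$. Comparing $y$ with the competitor $a$ and using \eqref{eq:typical}, we get
\[
 \Delta(y)\le\tfrac{\sqrt3}2s\langle G_1,y-a\rangle+\sqrt3s\langle G_2,y-a\rangle
 \le\tfrac3{16}|y-a|^2+Cms^2 .
\]
By \eqref{eq:margin}, both $|y-a|^2$ and $\Delta(y)$ are at most $Cms^2$.

The choice $G_2=0$ gives the first condition in \eqref{eq:regular}. Next, \eqref{eq:shift} and \eqref{eq:typical} give $\phi_{s/2}(x'-y)\ge e^{-Cm}\phi_{s/2}(x'-a)$. Integrating over typical $G_2$ gives the second condition. For the third, apply \eqref{eq:margin} and \eqref{eq:shift} with $y=v$:
\[
 \log\frac{\phi_{s/2}(x'-a)}{\phi_{s/2}(x'-v)}
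 =\log\frac{p_J(x)}{\phi_s(x-v)}+\frac{3|v-a|^2}{2s^2}-\frac{\sqrt3}s\langle G_1,v-a\rangle .
\]
The last two terms total at most $Cm$, since $|v-a|\le\rho$. This proves the claim.

\paragraph{Part II. The region above the quantiles.}
Combine \eqref{eq:ratio} with the geometric mean of the last two conditions in \eqref{eq:regular}. For a regular pair with $x\in V_v$, this gives
\begin{equation}
 e_J(x,x')\le e^{Cm}\,\Gamma_{J,v}(x,x')
 \sqrt{\frac{p_J(x)}{\phi_s(x-v)}}\sqrt{\frac{h(x')}{\phi_{s/2}(x'-v)}} .
 \label{eq:dominate}
\end{equation}
Let $B_v=\{x\in V_v:f_J(x)>q_{J,v}\}$ and $B=\bigcup_vB_v$. Then $\gamma_{J,v}(B_v)\le\delta$. Write $\|\cdot\|$ for the norm of $L^2(p_J)$ and $\|\cdot\|_h$ for that of $L^2(h)$. By \eqref{eq:dominate} and the upper bound in (G4),
\begin{align*}
 I&:=\iint_{\text{regular}}\one_B(x)f_J(x)f_{J+1}(x')\,e_J(x,x')\,dx\,dx'\\
 &\le e^{Cm}\delta^{3/10}\sum_v\|f_J\one_{B_v}\|\,\bigl\|f_{J+1}\one_{\{|Px'-v|\le C\rho\}}\bigr\|_h\\
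 &\le e^{C_2m}\delta^{3/10}\|f_J\one_B\|\,\|f_{J+1}\|_h .
\end{align*}
The last step uses Cauchy--Schwarz and \eqref{eq:overlap}. The absolute constant $C_2$ does not depend on $\delta$. Choose $C_1$ so that $e^{C_2m}\delta^{3/10}\le1/4$ for all $m\ge1$.

By Part I and Cauchy--Schwarz,
\[
 \tfrac12\|f_J\one_B\|^2\le\iint_{\text{regular}}\one_B(x)f_J(x)^2e_J
 \le\|f_J\one_B\|\sqrt{\cE_J}+I .
\]
The triangle inequality in $L^2(e_J)$ gives $\|f_{J+1}\|_h\le\|f_J\|+\sqrt{\cE_J}$. Hence $\|f_J\one_B\|\le\frac52\sqrt{\cE_J}+\frac12\|f_J\|$. All these norms are finite, so
\[
 \|f_J\|\le2\|f_J\one_{B^c}\|+5\sqrt{\cE_J}.
\]
Finally, $\|f_J\one_{B^c}\|^2\le e^{4m}\sum_vq_{J,v}^2$ by Lemma~\ref{lem:mass}. Squaring completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quantile}}

\begin{proof}
For $j<J$, assign to each $v'\in\cN_{j+1}$ a parent $v\in\cN_j$ with $|v-v'|\le\rho_j$. Put $\eta_{j+1,v'}:=(q_{j+1,v'}-q_{j,v})_+$. At the top level put $\eta_{0,v}:=q_{0,v}$.

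\paragraph{Part I. One edge.}
Fix $v'$ with parent $v$. Let $E=\{f_j\le q_{j,v}\}$ and $E'=\{f_{j+1}\ge q_{j+1,v'}\}$. Then $\gamma_{j,v}(E)\ge1/2$, and (G3) gives $\gamma_{j+1,v}(E')\ge\delta^2e^{-4m}$. By the lower bound in (G4),
\[
 \Gamma_{j,v}(E\times E')\ge\alpha:=\tfrac14\delta^4e^{-8m}.
\]
Put $u=\log(4/\alpha)$, so that $m\le u\le Cm$. Write $(x,x')=(v+s_jG,v+s_{j+1}G')$. By Lemma~\ref{lem:typical}, both $G$ and $G'$ are $(v,s_j,u)$-typical outside a set of $\Gamma_{j,v}$-measure at most $\alpha/2$. When both are typical, $|Px-v|\le C\rho_j$, and \eqref{eq:ratio} gives
\[
 \log\frac{e_j}{\Gamma_{j,v}}=\frac{\langle G',Px-v\rangle}{s_{j+1}}-\frac{|Px-v|^2}{2s_{j+1}^2}\ge-Cm .
\]
On $E\times E'$ we have $|f_j(x)-f_{j+1}(x')|\ge\eta_{j+1,v'}$. Therefore
\[
 \eta_{j+1,v'}^2\le e^{Cm}\iint_{|Px-v'|\le C\rho_{j+1}}(f_j(x)-f_{j+1}(x'))^2e_j .
\]
Summing with \eqref{eq:overlap} gives $\sum_{v'}\eta_{j+1,v'}^2\le e^{Cm}\cE_j$.

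For $v\in\cN_0$, choose $w\in S$ within $\rho_0$ of $v$. By (G3), $\gamma_{0,w}(f_0\ge q_{0,v})\ge\delta^2e^{-m}$. By Lemma~\ref{lem:typical}, at least half of this mass lies in $\{|Px-v|\le C\rho_0\}$. Since $e_\ast\ge\phi_{s_0}(\cdot-w)$ and $f(\ast)=0$, the same summation gives $\sum_v\eta_{0,v}^2\le e^{Cm}\cE_\ast$. Altogether,
\begin{equation}
 \sum_{j=0}^J2^{-dj}\sum_{v\in\cN_j}\eta_{j,v}^2\le e^{Cm}\cE(f).
 \label{eq:increments}
\end{equation}

\paragraph{Part II. Summation along the tree.}
For $a\in\cN_J$, let $a_j\in\cN_j$ be its ancestor, with $a_J=a$. Let $n_{j,v}$ be the number of $a\in\cN_J$ with $a_j=v$. All of them lie within $2\rho_j$ of $v$, so $n_{j,a_j}\le\pk(A(a,4\rho_j),\rho)$. By \eqref{eq:admissible},
\[
 \sum_{j=0}^J2^{-d(J-j)}n_{j,a_j}\le4^de^m(J+3).
\]
Since $q_{J,a}\le\sum_j\eta_{j,a_j}$, Cauchy--Schwarz yields
\[
 2^{-dJ}q_{J,a}^2\le4^de^m(J+3)\sum_{j=0}^J\frac{2^{-dj}\eta_{j,a_j}^2}{n_{j,a_j}} .
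\]
Sum over $a$. Each pair $(j,v)$ occurs $n_{j,v}$ times, so the result follows from \eqref{eq:increments} and $d\le m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that the corners of a cube hide its interior from distant queries. For a cube $Q\subset\R^p$ of side $\ell$, let $Q^-$ and $Q^+$ be the concentric cubes of sides $\ell/3$ and $(2p+1)\ell$.

\begin{lemma}[Shielding]\label{lem:shield}
If $x\notin Q^+$, some corner of $Q$ is strictly closer to $x$ than every point of $Q^-$.
\end{lemma}

\begin{proof}
Take the corner nearest to $x$ in each coordinate, and compare its squared distance with that of a point of $Q^-$. Some coordinate of $x$ is more than $p\ell$ outside the range of $Q$. In that coordinate the corner gains at least $2p\ell^2/3$. In each other coordinate it loses at most $\ell^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
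Our sets lie in $\R^{d+1}\times\{0\}$, so only the first $d+1$ coordinates of a query matter. Constants in this proof depend only on $d$, and not on $m$. We choose $m$ large after these constants, and then $\kappa_1$ large.

\paragraph{Step 1: a random set.}
Put $c_1=(d+2)\sqrt{d+1}$ and fix an integer $L>2c_1+1$. Let $k$ be a large multiple of $3L$, let $H$ be an integer, and set $\ell_j=\rho k^{H-j}$. With $\ell_*=1/((L+2)\sqrt{d+1})$, the choices for the two parts are as follows.
\begin{enumerate}
\item[(a)] $k$ is a large constant and $H=\lfloor\log_k(\ell_*/\rho)\rfloor$.
\item[(b)] $H=\lfloor\log(1/\rho)/(5\log\log(1/\rho))\rfloor$, and $k$ is the largest multiple of $3L$ with $\ell_0\le\ell_*$. For small $\rho$, we then have $k\ge H^4$ and $\ell_0\ge\ell_*(1+3L/k)^{-H}\ge\ell_*/2$.
\end{enumerate}
In both cases $c\le\ell_0\le\ell_*$. It suffices to prove that the cost is at least $cH^2$.

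Place two root cubes of side $\ell_0$ along the first axis, with a gap $L\ell_0$ between them. Their union has diameter at most one. For a cube $Q$ of depth $j<H$, divide $Q^-$ into boxes of side $L\ell_{j+1}$. The lowest $2(3L)^d$ layers contain $2k^d$ boxes. The children of $Q$ are the cubes of side $\ell_{j+1}$ centered in these boxes.

Give each non-root cube an independent Bernoulli bit. With $\theta=1/H$, its mean is $(1+\theta)/2$ below one root, called \emph{heavy}, and $(1-\theta)/2$ below the other. The two choices of heavy root are our two hypotheses. A cube is \emph{present} if all bits on its path from the root equal one. Let $A$ be the set of all corners of present cubes.

For a present cube $Q$ of depth $j$, the construction gives
\begin{equation}
 \operatorname{dist}(Q,A\setminus Q)\ge(L-1)\ell_j .
 \label{eq:isolation}
\end{equation}
Hence $A$ is $\rho$-separated. Moreover, for $a\in A$ and $\ell_{j+1}<R\le\ell_j$ with $0\le j\le H$,
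\begin{equation}
 A(a,R)\text{ is }\{a\}\text{ or lies in the present cube of depth }j\text{ containing }a.
 \label{eq:balls}
\end{equation}

\paragraph{Step 2: the heavy root carries most of the mass.}
For any cube $Q$, let $Y_i$ count the descendants $i$ generations below it that would be present if $Q$ were present. Let $N_Q=\sum_iY_i$, with $Y_0=1$. The process $(Y_i)$ is Galton--Watson with binomial offspring of mean $\mu=k^d(1\pm\theta)$. Thus $\E Y_i=\mu^i\le ek^{di}$ and $\operatorname{Var}Y_i\le\mu^{2i}/(\mu-1)$.

For large $k$, Chebyshev's inequality puts both root totals within $10\%$ of their means, with probability at least $0.99$. The ratio of these means is at least $7$, because $((1+\theta)/(1-\theta))^H\ge e^2$. On this event the heavy root contains at least $5/6$ of the points of $A$, and $|A|\asymp\rho^{-d}$. Assumptions~\ref{ass:width} and~\ref{ass:full} then hold for large $m$.

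The function $\max_{a\in A}\phi_s(\cdot-a)$ has integral at most $|A|$. The cylinders over the open balls $B(a,\rho/2)\subset\R^{d+1}$ are disjoint. Since $\rho=\sqrt m\,s$, each contributes at least $0.99$ for large $m$. Split space by the hyperplane midway between the roots. The heavy side then has $\nu_{A,\kappa}$-mass at least $0.825$.

\paragraph{Step 3: the growth conditions.}
We show that they hold after discarding a further event of probability at most $0.01$.

\emph{Case (a).} By Doob's inequality, $\sup_iY_i/\mu^i\le C$ for both roots, with probability at least $0.995$. For $\ell_{j+1}<r\le\ell_j$, the number $\pk(A,r)$ is at most a constant times the number of present cubes of depth at most $j$. Thus $\pk(A,r)\le Ck^{dj}\le Cr^{-d}$. For $\ell_0<r\le1$ we have $\pk(A,r)\le C$.

For $Q$ of depth $j$, put $W_Q=k^{-d(H-j)}N_Q$. The binomial moment generating function gives
\[
 \E e^{\lambda Y_i/\mu^i}\le\E e^{\lambda(1+\mu^{-i})Y_{i-1}/\mu^{i-1}}\qquad(0\le\lambda\le1).
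\]
Since $\prod_{i\ge1}(1+\mu^{-i})\le e$, iteration gives $\E e^{Y_i/(3\mu^i)}\le e$. The variable $W_Q$ is a nonnegative combination of the $Y_i/\mu^i$ with total weight at most $2e$. By convexity, $\E e^{W_Q/(6e)}\le e$.

Fix a chain of cubes $Q_0\supset\dots\supset Q_H$. For $j<H$, we have $W_{Q_j}\le1+\frac12\sum_{Q'}W_{Q'}$, where $Q'$ runs over the children of $Q_j$. Also $W_{Q_H}=1$. Summing over $j$ gives
\[
 \sum_jW_{Q_j}\le2(H+1)+\sum_{Q'\text{ a sibling of one of }Q_1,\dots,Q_H}W_{Q'} .
\]
The last sum has at most $2k^dH$ terms, and they are independent. Apply a Chernoff bound and a union bound over the $2(2k^d)^H$ chains. With probability at least $0.995$, we get $\sum_jW_{Q_j}\le CH$ for every chain.

Now fix $a\in A$ and a chain through the cube of which $a$ is a corner. If $\ell_{j+1}<2^i\rho\le\ell_j$, then \eqref{eq:balls} gives $2^{-di}|A(a,2^i\rho)|\le1+CW_{Q_j}$. Each $j$ corresponds to a bounded number of indices $i$. The terms with $2^i\rho>\ell_0$ sum to at most $C$, since $|A|\le C\rho^{-d}$. Assumption~\ref{ass:growth} follows for large $m$.

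\emph{Case (b).} By Hoeffding's inequality, the bits of the children of a given cube sum to more than $k^d(1+2\theta)$ with probability at most $e^{-k^d/H^2}$. There are at most $4(2k^d)^H$ cubes, and $k\ge H^4$. With probability at least $0.99$, this therefore happens for no cube. Then $Y_i\le e^2k^{di}$ below every cube.

Apart from its corners, the points of $A$ in a cube of depth $i$ lie within $C\ell_{i+1}$ of a hyperplane, because the number of layers is bounded. For $\ell_{i+1}<r\le R$, a ball of radius $R$ thus contains at most $C(R/r)^d$ such points that are $r$-separated. By \eqref{eq:balls}, this proves \eqref{eq:uniform} when $r$ and $R$ lie in the same interval $(\ell_{j+1},\ell_j]$.

Suppose instead that $R\in(\ell_{j+1},\ell_j]$ and $r\in(\ell_{i+1},\ell_i]$ with $i>j$. The ball meets at most $C(R/\ell_{j+1})^d$ children of the cube in \eqref{eq:balls}. Each contains at most $C(\ell_{j+1}/\ell_i)^d$ present cubes of depth at most $i$. Those of depth $i$ contribute at most $C(\ell_i/r)^d$ separated points each, and the others contribute only their corners. The product is $C(R/r)^d$. For $R>\ell_0$, apply the same count to both roots. None of these constants depends on $k$, so \eqref{eq:uniform} holds for large $m$.

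\paragraph{Step 4: a projection reveals few bits.}
Let $Q$ be present, of depth $j$. If $x\in Q^+$, then $x$ is within $c_1\ell_j$ of every point of $Q$, and \eqref{eq:isolation} forces $Px\in Q$. The sets $Q^+$ of siblings are disjoint, as are those of the two roots. We can therefore answer a query $x$ as follows.

If $x$ lies in neither enlarged root, Lemma~\ref{lem:shield} shows that the answer is a root corner. Otherwise start at the root $Q$ with $x\in Q^+$. While the current cube has a child $Q'$ with $x\in(Q')^+$, read the bit of $Q'$. Move to $Q'$ if the bit is one, and stop if it is zero. By Lemma~\ref{lem:shield}, $Px$ is a corner of the final cube or of one of its present children. List the corners of this cube and of all its children by distance from $x$, breaking ties lexicographically. Read the corresponding bits in this order until a point of $A$ is found.

The first phase ends at a zero bit, and the second ends at a one. For $H\ge2$, each previously unread bit thus ends its phase with conditional probability at least $1/4$. Given the past, a query reads at most $8$ new bits in expectation.

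\paragraph{Step 5: testing.}
Suppose that an algorithm is $1/10$-accurate, with cost at most $T$ on the class. Stop it if it attempts more than $100T$ queries. Guess that the heavy root is on the side of its output. By Steps 2 and 3 and Markov's inequality, under either hypothesis the guess is correct with probability at least
\[
 0.98\,(0.825-0.1-0.01)>0.7 .
\]
By Pinsker's inequality, the two laws of the random seed and the bits read have relative entropy at least $0.32$. On the other hand, each new bit contributes $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$. The chain rule and Step 4 bound the relative entropy by $800T\cdot3\theta^2$. Hence $T\ge cH^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:atmost}}

\begin{proof}
\emph{Upper bound.} We find a net at scale about $\sqrt\rho$ and start the ladder there. If $\Lambda$ is below an absolute constant, \eqref{eq:cost} for the ladder $(\{P0\},\Lambda)$ already suffices. Assume that $\Lambda$ is large. Put $J=\lceil\Lambda/2\rceil$ and $R_i=2^{\Lambda-i}\rho$ for $0\le i\le\Lambda-J$.

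We construct $R_i/2$-separated sets $S_i\subset A$ with $d_H(S_i,A)\le R_i$, starting from $S_0=\{P0\}$. Given $S_i$, let $\sigma=R_{i+1}/(C_3\sqrt m)$ for a large absolute constant $C_3$. Since $\Lambda$ is large, $\sigma\ge s$. By Lemma~\ref{lem:typical}, every $y\in A$ satisfies $|P(y+\sigma G)-y|\le R_{i+1}/4$ with probability at least $1/2$. If $v\in S_i$ is within $R_i$ of $y$, then (G3) gives
\[
 \Pp\bigl(|P(v+\sigma G)-y|\le R_{i+1}/4\bigr)\ge e^{-Cm}.
\]
Evaluate $P(v+\sigma G)$ independently $\lceil e^{C_4m}\Lambda\log(1/\eps)\rceil$ times for each $v\in S_i$. Take a union bound over an $R_{i+1}/4$-net of $A$, which can be chosen with at most $e^m\rho^{-d}$ points. For a large absolute constant $C_4$, the answers are $R_{i+1}/2$-dense in $A$ except with probability $\eps/\Lambda$. Let $S_{i+1}$ be a maximal $R_{i+1}/2$-separated subset of the answers.

By \eqref{eq:uniform}, $|S_i|\le e^{Cm}R_i^{-d}$ on every outcome. The last radius is $2^J\rho\ge\sqrt\rho$, so the search uses at most $e^{Cm}\rho^{-d/2}\Lambda\log(1/\eps)$ projections. Let $S$ be the last set. With probability at least $1-\eps$, the ladder $(S,J)$ is admissible. Also $|S|\le\pk(A,\rho)$ and $2^J\le2\rho^{-1/2}$. By \eqref{eq:cost}, Algorithm~\ref{alg:main} then takes at most
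\[
 T=e^{Cm}\rho^{-d/2}\Lambda^2\log(1/\eps)
\]
steps in expectation. In case the search failed, stop it after $T/\eps$ steps and return any point. This stage costs at most $2T$, and the total error is at most $3\eps$. Replace $\eps$ by $\eps/3$ and use $\rho^{-d/2}\le\kappa^{d/4}$.

\emph{Lower bound.} Let $k=\lfloor c_2s^{-1/2}\rfloor$ and $\ell=1/(k\sqrt d)$. Let $A_0=\ell\{0,\dots,k\}^d$. Choose one of its $k^d$ grid cubes $Q$ uniformly, and set $A=A_0\cup Q^-$. Put $w=\ell/(3\sqrt{2\pi}\,s)$.

The function $\phi_s(x-Px)$ has integral at most $(k+1)^d+(w+1)^d$. The cylinder $Q^-\times\R^{D-d}$ contributes $w^d$. Since $w/k\ge1/(3\sqrt{2\pi d}\,c_2^2)$, this cylinder has $\nu_{A,\kappa}$-mass at least $3/4$ if $c_2$ is small and $\kappa$ is large.

Stop a $1/10$-accurate algorithm of cost at most $T$ if it attempts more than $10T$ queries. Its output still lies in the cylinder with probability at least $0.55$. Compare this run with the run on $A_0$ that uses the same seed, which is independent of $Q$. By Lemma~\ref{lem:shield}, the runs agree until a query lies over $Q^+$. A query does so for at most $(2d+2)^d$ choices of $Q$, and an output lies in at most one cylinder. Therefore
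\[
 0.55\le\frac{10T(2d+2)^d+1}{k^d},
\]
which gives $T\ge c\kappa^{d/4}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

\begin{proof}
In each piece, an $r$-separated subset of a ball of radius $R$ pulls back to an $r/\beta$-separated set of diameter at most $2\beta R$. Thus $\pk(A(a,R),r)\le k(5\beta^2)^d(R/r)^d$ for $0<r\le R$. The image of a grid of spacing $\beta r$ shows that $\pk(A,r)\ge(\beta r)^{-d}$. Apply Proposition~\ref{prop:inherit} with $e^{m_0}=k(5\beta^2)^d$, and then Theorem~\ref{thm:main}.

For the two cubes, constants may depend on $A$ and $D$. Let $\nu$ be the density of $\nu_{A,\kappa}$, and let $4t$ be the distance between the cubes. The hyperplane midway between them bounds a half-space $E$ of mass $1/2$. At proposal scale $\sigma$, the stationary flow out of $E$ is
\[
 \int_E\int_{E^c}\min\{\nu(x),\nu(y)\}\,\phi_\sigma(x-y)\,dy\,dx .
\]
Pairs with $|x-y|\le t$ have $d_A(x)\ge t$, so their contribution is exponentially small in $\kappa$. For the other pairs, $\phi_\sigma(x-y)\le C$ uniformly in $\sigma$. They contribute at most $C(\int\sqrt\nu)^2\le Cs^{D-d}$, because $\int e^{-\lambda d_A^2/s^2}\asymp s^{D-d}$ for each fixed $\lambda>0$. The test function $\one_E$ now bounds the gap.
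\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aamari and Levrard(2019)]{al2019}
E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Annals of Statistics}, 47, 2019.

\bibitem[arXiv:2612.35381(2026)]{tilting2026}
The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

\bibitem[Banerjee and Bhattacharyya(2026)]{bb2026}
I.~Banerjee and R.~Bhattacharyya. Low dimensional sampling under reconstructed constraints. arXiv:2609.14837, 2026.

\bibitem[Borell(1982)]{borell1982}
C.~Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 180, 1982.

\bibitem[Boucheron et~al.(2013)]{blm2013}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Brosse et~al.(2017)]{brosse2017}
N.~Brosse, A.~Durmus, \'E.~Moulines and M.~Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. \emph{COLT}, 2017.

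\bibitem[Divol(2021)]{divol2021}
V.~Divol. Minimax adaptive estimation in manifold inference. \emph{Electronic Journal of Statistics}, 15, 2021.

\bibitem[Divol(2022)]{divol2022}
V.~Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probability Theory and Related Fields}, 183, 2022.

\bibitem[Golowich et~al.(2026)]{gmr2026}
N.~Golowich, A.~Moitra and D.~Rohatgi. The power of test-time training for approximate sampling. Preprint, 2026. Cited from memory.

\bibitem[Hairer et~al.(2014)]{hsv2014}
M.~Hairer, A.~M.~Stuart and S.~J.~Vollmer. Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Annals of Applied Probability}, 24, 2014.

\bibitem[Har-Peled et~al.(2016)]{harpeled2016}
S.~Har-Peled, N.~Kumar, D.~M.~Mount and B.~Raichel. Space exploration via proximity search. \emph{Discrete \& Computational Geometry}, 56, 2016. arXiv:1412.1398.

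\bibitem[Hayes and Sinclair(2010)]{hs2010}
T.~P.~Hayes and A.~Sinclair. Liftings of tree-structured Markov chains. \emph{APPROX--RANDOM}, 2010.

\bibitem[He and Zhang(2025)]{hezhang2025}
Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.

\bibitem[Ho et~al.(2020)]{ho2020}
J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem[Leli\`evre et~al.(2019)]{lelievre2019}
T.~Leli\`evre, M.~Rousset and G.~Stoltz. Hybrid Monte Carlo methods for sampling probability measures on submanifolds. \emph{Numerische Mathematik}, 143, 2019.

\bibitem[Li and Yan(2024)]{liyan2024}
G.~Li and Y.~Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. \emph{NeurIPS}, 2024.

\bibitem[Marinari and Parisi(1992)]{mp1992}
E.~Marinari and G.~Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhysics Letters}, 19, 1992.

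\bibitem[Mourtada(2023)]{mourtada2023}
J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.

\bibitem[Nelson(1973)]{nelson1973}
E.~Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 12, 1973.

\bibitem[Permenter and Yuan(2024)]{py2024}
F.~Permenter and C.~Yuan. Interpreting and improving diffusion models from an optimization perspective. \emph{ICML}, 2024.

\bibitem[Rohatgi et~al.(2025)]{rohatgi2025}
D.~Rohatgi, A.~Shetty, D.~Saless, Y.~Li, A.~Moitra, A.~Risteski and D.~J.~Foster. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.

\bibitem[Sinclair and Jerrum(1989)]{sj1989}
A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82, 1989.

\bibitem[Vempala and Wibisono(2026)]{vw2026}
S.~S.~Vempala and A.~Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.

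\bibitem[Zappa et~al.(2018)]{zappa2018}
E.~Zappa, M.~Holmes-Cerfon and J.~Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. \emph{Communications on Pure and Applied Mathematics}, 71, 2018.

\end{thebibliography}

\end{document}
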